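# Short Rules or Shallow Trees: A Tight Trade-off for Exactly Equivalent Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree is easier to read when it is shallow and when each path mentions few distinct attributes. Souza, Cicalese, Laber and Molinaro call the second quantity the *explanation size*, and they show that the two goals can conflict on a data set with redundant attributes. We ask whether the conflict remains when a threshold tree must reproduce a classifier exactly on the whole product of the attribute ranges.

Suppose that the optimal worst-case explanation size is at most $k$ and the optimal worst-case depth is at most $D$. It is easy to obtain one tree with explanation size at most $k$ and depth at most $kD$, and another with both measures at most $D$. We prove that, up to constant factors, there is no better general guarantee. For every $k$ and every $D$ sufficiently large in terms of $k$, there is such a classifier for which every equivalent tree has explanation size $\Omega(D)$ or has $2^{\Omega(kD)}$ leaves. The examples use attributes with exponentially many values, which is unavoidable.

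## 1 Introduction

The depth of a leaf counts the tests that lead to it. Its explanation size counts the attributes in the resulting rule, after the tests on each attribute are merged into one interval. Souza et al. [14] introduced this measure and proved that every instance with $n$ objects has a tree of optimal explanation size and depth at most $2\,\mathrm{depth}^*+\log n$. They also showed that the dependence on $n$ cannot be removed.

Their lower bound relies on the objects forming a sparse subset of the feature space. One attribute identifies the object, and all the other attributes are functions of it. A shallow tree can therefore use the other attributes as shortcuts.

Such shortcuts are unavailable when a classifier has already been chosen and we want a more readable tree that changes none of its predictions. Every combination of attribute values is then an object, and we call the instance *complete*. If a complete instance has optimal explanation size 1, a single tree is optimal for both measures. This suggests the following question.

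> *Does every complete instance have a tree of nearly optimal depth whose explanation size is bounded by some function of the optimal explanation size?*

A positive answer is plausible. Complete instances are total functions, and for total Boolean functions the usual query measures are polynomially related [5].

**Our contributions.** We show that the answer is negative, and we determine the worst-case trade-off up to constant factors when the depth is large relative to the explanation size.

If the optimal explanation size is $k$, it can always be attained by losing a factor $k$ in depth (Observation 1). Our main result, Theorem 1, gives instances in which reducing this factor below $ck$, for an absolute constant $c>0$, forces some rule to mention a constant fraction of all the attributes. The number of attributes tends to infinity while $k$ stays fixed. The same conclusion holds with the logarithm of the number of leaves in place of the depth.

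## 2 Related work

The closest result is Theorem 2 of [14], described above. Its instances have optimal explanation size 1, so they have no counterpart among complete instances.

Exact equivalence on the feature space is the requirement in the born-again trees of Vidal and Schiffer [16] and in the tree compression of McTavish et al. [12]. These works minimize depth or size. Izza et al. [10] shorten the explanations given by the paths of a fixed tree. We know of no earlier lower bound on optimizing depth and explanation size simultaneously for complete instances.

In proof complexity, *supercritical* trade-offs show that optimizing one resource can push another far beyond its usual upper bound [13, 7, 8]. Our result is similar in spirit, but it needs large attribute ranges. If each attribute has at most $q\ge2$ values, a classifier of explanation size $k$ depends on fewer than $q^k$ attributes, so an unbounded gap is impossible.

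Our proof passes through queries with prices [6] and borrows several ideas. The grids come from Göös, Pitassi and Watson [9]. The boards play the role of the back pointers of Ambainis et al. [2], and the attributes that name certificates resemble cheat sheets [1]. An adversary that lays out a large tree in a small memory appears in the work of Atserias and Müller [3]. Iterating a compression step to obtain an unbounded separation is familiar from [11]. We use two published theorems as black boxes, stated as Facts 2 and 3.

## 3 Model

A *complete instance* is a function $f:X_1\times\dots\times X_d\to\{0,1\}$, where each $X_i$ is a finite interval of integers. A *threshold tree* has tests of the form $x_i<t$ and has classes at its leaves. It *solves* the instance if it outputs $f(x)$ for every $x$.

We consider only worst-case measures. Thus $\mathrm{depth}(T)$ is the largest number of tests on a root-to-leaf path of $T$, and $\mathrm{expl}(T)$ is the largest number of distinct attributes on such a path. Their minima over all trees solving the instance are $\mathrm{depth}^*$ and $\mathrm{expl}^*$. Logarithms are in base 2.

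## 4 The trade-off between depth and explanation size

We begin with two trees that are always available.

**Observation 1.** *Consider a complete instance with $\mathrm{expl}^*\le k$ and $\mathrm{depth}^*\le D$. It is solved by trees $T_1,T_2$ such that:*

1. *$\mathrm{expl}(T_1)\le k$ and $\mathrm{depth}(T_1)\le kD$;*
2. *$\mathrm{expl}(T_2)\le D$ and $\mathrm{depth}(T_2)\le D$.*

*Proof.* Let $T_2$ have optimal depth. Its thresholds cut each $X_i$ into at most $2^D$ intervals. Choose a representative in each interval, and let $\hat x$ be obtained by replacing each coordinate of $x$ with its representative. Then $f(\hat x)=f(x)$.

The tree $T_1$ simulates a tree of optimal explanation size on $\hat x$. The first time attribute $i$ is needed, it finds $\hat x_i$ by binary search, using at most $D$ tests. $\square$

In general, every tree is matched in both measures, up to a constant factor, by one of these two guarantees.

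**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every integer $k\ge1$ and every integer $D$ sufficiently large in terms of $k$, there is a complete instance with at most $D$ attributes, $\mathrm{expl}^*\le k$ and $\mathrm{depth}^*\le D$, such that every threshold tree $T$ solving it satisfies at least one of the following:*

1. *$\mathrm{expl}(T)\ge cD$;*
2. *$T$ has at least $2^{ckD}$ leaves, and hence $\mathrm{depth}(T)\ge ckD$.*

Taking $k>\alpha/c$ and letting $D$ grow answers the question of the introduction.

**Corollary 1.** *For every $\alpha\ge1$ there are complete instances with $\mathrm{expl}^*=O(\alpha)$ in which the least explanation size among trees of depth at most $\alpha\cdot\mathrm{depth}^*$ is arbitrarily large. The same holds for trees with at most $N^\alpha$ leaves, where $N$ is the optimal number of leaves.*

The proof of Theorem 1 is in Appendices A and B. The idea is as follows. By making an attribute periodic, we can prescribe how many threshold tests it takes to read it. We call this number its price.

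The hard classifier asks whether one of $\Theta(k)$ expensive attributes, called *claims*, names a certificate that the input satisfies. Certificates are short, and those named by different claims contradict each other. Reading all the claims therefore gives a short explanation, at a high price.

A shallow tree must learn in advance which claim could be true. It can do so by solving an auxiliary search problem, namely finding a failing check in a list of checks that cannot all pass. This search can be done at a low price, but only by reading many attributes. The tree with short explanations never performs the search. It only verifies that the few checks mentioned in one certificate pass.

## 5 Conclusion

Requiring exact equivalence limits the depth overhead of optimal explanations to a factor $\mathrm{expl}^*$. Reducing that factor by more than a constant can make the explanations almost as long as possible.

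Our instances are extreme. The constant $c$ is tiny, and the proof needs $D$ to be at least exponential in $k^{1/4}$. Some attribute has $2^{\Omega(D)}$ values, which is necessary because binary search over $q$ values gives explanation size $k$ and depth $k\lceil\log q\rceil$. We leave open the trade-off when $D$ is polynomial in $k$, and the corresponding questions for average measures and for trees that may make a few errors.

# Appendix

## A Priced multiway trees and threshold trees

A *priced attribute* $a$ has a finite domain $\Sigma_a$ and a positive integer price $p_a$. The price of a set of attributes is the sum of their prices. A *literal* is a condition $a=v$, and a *term* is a set of literals on distinct attributes. Two terms *conflict* if they give different values to some attribute, and otherwise they *agree*.

A *multiway tree* queries an attribute and branches on its value. Repeated queries are answered from memory, and we identify each path with the term recording its answers. The price of the tree is the largest price of the set of attributes on a path.

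**Fact 1 (Elimination).** *Given $q$ terms, at most $q$ queries to their attributes suffice to ensure that the terms which agree with the answers also agree pairwise.*

Indeed, while two surviving terms conflict, query an attribute on which they differ. At least one of the two is eliminated.

Fix positive integers $B$ and $K$. A set of attributes is *small* if it has fewer than $K$ elements and price less than $B$. An *adversary* is a strategy for answering queries one at a time. A function $F:\prod_a\Sigma_a\to\{0,1\}$ is *evasive* if some adversary ensures that, whenever the queried set is small, the answers extend both to an input with $F=0$ and to an input with $F=1$.

**Lemma 1 (From prices to thresholds).** *Suppose that $|\Sigma_a|\le2^{p_a}$ for every attribute of $F$. Then there is a complete instance with the same number of attributes such that:*

1. *if a multiway tree of depth $k$ computes $F$, then $\mathrm{expl}^*\le k$;*
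2. *if a multiway tree of price $A$ computes $F$, then $\mathrm{depth}^*\le2A$;*
3. *if $F$ is evasive, then every tree $T$ solving the instance with $\mathrm{expl}(T)<K$ has at least $2^B/3^K$ leaves.*

*Proof.* Identify $\Sigma_a$ with the residues modulo $|\Sigma_a|$. Let $X_a$ consist of $2^{p_a}$ consecutive *blocks*, each of $|\Sigma_a|$ consecutive integers. Define $f(x)$ by applying $F$ to the residues of the coordinates of $x$. Binary search finds $x_a$ with at most $2p_a$ tests, which gives Items 1 and 2.

For Item 3, choose a uniformly random block $J_a$ for each $a$, independently. Walk down $T$, maintaining an initially empty set $Q$ of attributes whose values are fixed. At a test on $a$, proceed as follows.

- If $a\in Q$, use its fixed value.
- If $a\notin Q$ and the test is constant on $J_a$, follow that outcome.
- Otherwise, query $a$ to the adversary. Fix $x_a$ to the element of $J_a$ with the returned residue, add $a$ to $Q$, and use this value.

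Let $\ell$ be the leaf reached. Every input that has the fixed values on $Q$ and satisfies $x_a\in J_a$ elsewhere reaches $\ell$. Each block contains all residues, so the answers of the adversary determine $F$. Hence $Q$ is not small. Since $|Q|<K$, its price is at least $B$.

Now fix any leaf $\ell$, and let $\prod_a I_a$ be the box of inputs reaching it. Let $R_\ell$ be the random set of attributes $a$ for which $J_a$ meets $I_a$ but is not contained in it. If the walk ends at $\ell$, then $Q\subseteq R_\ell$.

Only attributes tested on the path to $\ell$ can belong to $R_\ell$. They do so independently, each with probability at most $2\cdot2^{-p_a}$, because an interval partially overlaps at most two blocks. Therefore
$$\mathbb E\big[2^{\mathrm{price}(R_\ell)}\big]\le3^K .$$
By Markov's inequality, the walk ends at $\ell$ with probability at most $3^K2^{-B}$. Summing over the leaves proves Item 3. $\square$

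## B Proof of Theorem 1

**Construction of the hard instance.** Let $r\ge64$ be a power of two, and let $K$ be a power of two that is sufficiently large in terms of $r$. Set
$$s=r^4,\qquad B=sK,\qquad P=12s^2 .$$
An attribute is *cheap* if its price is at most $K/s$. The constants in $O(\cdot)$ are absolute. We need three ingredients, whose proofs are deferred to Appendices B.1–B.3.

The first is the auxiliary search problem. A *checklist* consists of priced attributes and a list of *checks*. Each check is a multiway tree of depth at most 3 whose leaves are labelled *pass* or *fail*. A *finder* is a multiway tree in which every root-to-leaf path contains a failing path of some check.

A checklist is *$m$-robust* if some adversary ensures that its answers contain no failing path whenever the queried set is the union of a small set and at most $m$ further attributes.

**Lemma 2 (Checks).** *There is an $s^2$-robust checklist $C_1,\dots,C_P$ with a finder of price $O(K)$. It has $O(K)$ attributes and $2^{O(\log^2K)}$ possible literals. All its attributes are cheap and satisfy $|\Sigma_a|\le2^{p_a}$.*

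The important point is that the number of checks does not depend on $K$. The second ingredient lets a term with $O(s)$ literals account for all $P$ checks.

**Lemma 3 (Covering).** *There is a set $Z$ of size $16s^r$, with subsets $Z_1,\dots,Z_P$ of size $16s^{r-1}$, that has the following property. For every $S\subseteq Z$ with $|S|\le s^r/2$, some $V\subseteq Z\setminus S$ with $|V|\le32s$ meets all but at most $4s$ of the sets $Z_j$.*

The third ingredient narrows a very long list of candidates down to a single claim.

**Lemma 4 (Tickets).** *There is a family of terms on cheap attributes, called tickets, each with at most $10s$ literals and a colour in $[s]$, such that:*

1. *tickets of different colours conflict;*
2. *for every list of at most $s^r$ tickets, a multiway tree of price at most $5K$ finds a colour $g$ such that every listed ticket satisfied by the input has colour $g$;*
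3. *some adversary ensures that, whenever the queried set has price less than $B$, every colour has a ticket agreeing with the answers.*

*The number of these attributes, their domains and the ratios $p_a/K$ depend only on $r$.*

Take the attributes of Lemmas 2 and 4 to be disjoint. For each $z\in Z$ add an attribute, called a *board*, of price $2B/s^r$. Its value is either $\bot$ or a ticket. Boards are cheap.

A *certificate of colour $g$* is any term that is the union of:

- a ticket $\tau$ of colour $g$;
- the literals $z=\tau$ for all $z\in V$, where $V\subseteq Z$ has size at most $32s$ and meets all but at most $4s$ of the sets $Z_j$;
- one passing path of $C_j$ for each $j$ with $V\cap Z_j=\emptyset$.

A certificate has at most $10s+32s+12s=54s$ literals, all on cheap attributes. Certificates of different colours conflict.

Finally, add *claims* $u_1,\dots,u_s$, each of price $K$. The value of $u_g$ is either $\bot$ or a certificate of colour $g$. Define
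$$F=1\iff\text{the value of some claim is a certificate satisfied by the input.}$$
This defines $F$ on the whole product of the domains.

**Analysis.** We first show that few attributes suffice.

**Lemma 5.** *A multiway tree of depth at most $56s$ computes $F$.*

*Proof.* Read the $s$ claims. The certificates they name conflict pairwise, so by Fact 1 at most $s$ further queries leave at most one of them. Verify it with at most $54s$ queries. $\square$

Next we show that a low price suffices.

**Lemma 6.** *A multiway tree of price $O(K)$ computes $F$.*

*Proof.* Run the finder to obtain a check $C_j$ that fails on the input. Then read all the boards in $Z_j$, at price
$$16s^{r-1}\cdot 2B/s^r=32K .$$
Let $\mathcal L$ be the list of tickets found on these boards, so that $|\mathcal L|\le s^r$.

Consider any certificate satisfied by the input. It contains no passing path of $C_j$, so its set $V$ meets $Z_j$. Its ticket therefore belongs to $\mathcal L$, and the input satisfies this ticket.

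Apply Item 2 of Lemma 4 to $\mathcal L$, obtaining a colour $g$ at price at most $5K$. Every satisfied certificate has colour $g$, so only the claim $u_g$ matters. Read it at price $K$. If it names a certificate, verify that certificate at price at most $54s\cdot K/s=54K$. $\square$

The two savings cannot be obtained together.

**Lemma 7.** *The function $F$ is evasive.*

*Proof.* Answer $\bot$ on claims and boards, and use the adversaries of Lemmas 2 and 4 on the other attributes. Suppose that the queried set is small. Any extension in which all claims are $\bot$ has $F=0$.

We now build an extension with $F=1$. The claims have total price $B$, so some claim $u_g$ has not been queried. By Lemma 4, some ticket $\tau$ of colour $g$ agrees with the answers. Fewer than $s^r/2$ boards have been queried, so Lemma 3 provides a set $V$ of at most $32s$ unqueried boards that misses at most $4s$ of the sets $Z_j$.

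Evaluate the checks corresponding to the missed sets by continuing to query the adversary of Lemma 2. This takes at most $12s\le s^2$ further queries, so all these checks pass. Their paths agree with each other and with the earlier answers.

These paths, the ticket $\tau$ and the literals $z=\tau$ for $z\in V$ form a certificate of colour $g$ that agrees with all the answers. Extend the answers so as to satisfy it, and assign it to $u_g$. Then $F=1$. $\square$

*Proof of Theorem 1.* We first verify the hypothesis $|\Sigma_a|\le2^{p_a}$ of Lemma 1.

- For the checklist, it is part of Lemma 2.
- Boards and ticket attributes have domains independent of $K$ and prices proportional to $K$, so it holds for large $K$.
- The attributes other than claims have $2^{O(\log^2K)}$ literals in total. Thus a claim has $2^{O(s\log^2K)}\le2^K$ values.

Apply Lemma 1. By Lemmas 5–7, there is an absolute constant $C\ge1$ such that, for large $K$, the resulting instance has at most $CK$ attributes and
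$$\mathrm{expl}^*\le56s,\qquad\mathrm{depth}^*\le CK .$$
Moreover, every tree solving it with explanation size less than $K$ has at least $2^{sK}/3^K\ge2^{sK/2}$ leaves.

Let $k_0=56\cdot64^4$ and $c=\min\{1/k_0,\ 1/(3584C)\}$. If $k\ge k_0$, choose the largest powers of two $r$ and $K$ with $56r^4\le k$ and $CK\le D$. Then $s>k/896$ and $K>D/(2C)$. Hence $K\ge cD$ and $sK/2\ge ckD$, as required.

If $k<k_0$, take the parity of a single attribute with $2^D$ values. This instance has $\mathrm{expl}^*=1$ and $\mathrm{depth}^*=D$, and it requires $2^D\ge2^{ckD}$ leaves. $\square$

### B.1 Proof of Lemma 2

We start from a hard checklist with many checks and compress it repeatedly using the next lemma.

**Lemma 8 (Compression).** *Let $m$ divide $B$. Consider a $7m$-robust checklist with $n$ checks and a finder of price $A$. By adding $4m$ attributes of price $B/m$ and replacing the checks, one obtains an $m$-robust checklist with $12m$ checks and a finder of price at most*
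$$A+(\lceil\log n\rceil+1)\,B/m .$$

*Proof.* Let $\Gamma$ be a binary tree of height $\lceil\log n\rceil$ whose leaves are the old checks and whose internal nodes have two children each. Call the new attributes *slots*. The value of a slot is one of the following:

- *idle*;
- $(\nu,\sigma_1,\sigma_2)$, where $\nu$ is an internal node of $\Gamma$ and $\sigma_1,\sigma_2$ are slots;
- $(\nu,\pi)$, where $\nu$ is a leaf of $\Gamma$ and $\pi$ is a passing path of that check.

In the last two cases we say that the slot *holds* $\nu$. The domain of the first slot is restricted to values that hold the root.

For each slot $\sigma$ and each $i\in\{1,2,3\}$ there is a new check $(\sigma,i)$. It first queries $\sigma$ and then proceeds as follows.

- If the value is $(\nu,\sigma_1,\sigma_2)$ and $i\le2$, it queries $\sigma_i$ and passes exactly when that slot holds the $i$-th child of $\nu$.
- If the value is $(\nu,\pi)$ and $\pi$ has an $i$-th literal, it queries the attribute of that literal and passes exactly when the literal is true.
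- In all other cases it passes.

*The finder.* Run the old finder to obtain a failing path of an old check $\lambda$. Starting from the first slot, follow the pointers corresponding to the path in $\Gamma$ from the root to $\lambda$. If some slot does not hold the expected node, we have found a failing path of a new check.

Otherwise we reach a slot $\sigma$ with value $(\lambda,\pi)$. Distinct root-to-leaf paths of a multiway tree conflict, so $\pi$ conflicts with the known failing path of $\lambda$. Thus some check $(\sigma,i)$ fails on the answers already obtained. At most $\lceil\log n\rceil+1$ slots are read.

*The adversary.* Queries to old attributes are forwarded to the old adversary. The new adversary also assigns nodes of $\Gamma$ to some slots. Initially it assigns only the root, to the first slot. When a slot is queried for the first time, it answers as follows.

- If the slot is unassigned, it answers *idle*.
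- If the slot is assigned an internal node $\nu$, it picks two slots $\sigma_1,\sigma_2$ that are neither assigned nor queried. It assigns them the children of $\nu$ and answers $(\nu,\sigma_1,\sigma_2)$.
- If the slot is assigned a leaf $\nu$, it evaluates that check by querying the old adversary. It answers $(\nu,\pi)$, where $\pi$ is the resulting path.

Suppose that the queried set is the union of a small set and at most $m$ further attributes. A small set contains fewer than $m$ slots, so at most $2m-1$ slots are queried. Each such query uses at most two fresh slots. Since $1+2(2m-1)<4m$, fresh slots never run out.

The queries received by the old adversary consist of a small set and at most $m+3(2m-1)<7m$ further attributes. Its answers therefore contain no failing path. In particular, every path $\pi$ obtained above is passing, so the strategy is well defined.

Every slot that is pointed to has been assigned the correct child. Every literal recorded in a slot is an answer of the old adversary. Hence the answers contain no failing path of a new check. $\square$

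The starting checklist comes from the linear lower bound on the resolution width of random 3-CNF formulas [4]. A decision tree of depth $L\ge3$ that finds a falsified clause yields a refutation of width at most $L$, so that bound implies the following.

**Fact 2.** *There is an absolute constant $c_0$ such that, for every sufficiently large $L$, there is an unsatisfiable 3-CNF formula with at most $c_0L$ variables and at most $c_0L$ clauses for which every decision tree finding a falsified clause has depth greater than $L$.*

*Proof of Lemma 2.* Apply Fact 2 with $L=2K$. Give each variable price 1 and regard each clause as a check. The depth bound gives an adversary that falsifies no clause within $2K$ queries, so this checklist is $K$-robust. Reading all the variables is a finder of price at most $2c_0K$.

Let $m_1=s^2$ and $m_{j+1}=m_j^2$, and let $t$ be the least index with $m_t\ge s\log K$. For large $K$ we have
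$$m_t\le(s\log K)^2\le K/7 .$$
Each $m_j$ with $j\le t$ divides $B$, and $m_{j+1}\ge7m_j$. We can therefore apply Lemma 8 successively with $m=m_t,m_{t-1},\dots,m_1$. The result is $s^2$-robust and has $12s^2$ checks. It has $O(K)$ attributes, each of price at most $B/s^2=K/s$.

The first application increases the price of the finder by at most
$$(\lceil\log(2c_0K)\rceil+1)\frac{B}{s\log K}\le2K .$$
For $j<t$, the application with $m_j$ starts from $12m_j^2$ checks. These applications together add at most
$$\sum_{j<t}(2\log m_j+5)\frac B{m_j}\ \le\ \sum_{j<t}\frac B{\sqrt{m_j}}\ \le\ \frac{2B}s=2K .$$
The final finder thus has price $O(K)$.

It remains to bound the domains. Before an application of Lemma 8, let $\Lambda\ge4$ be an upper bound on $n$, on $4m$ and on the number of literals. A slot has at most $1+\Lambda^3+\Lambda(\Lambda+1)^3$ values, so $\Lambda^6$ is such an upper bound after the application.

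Initially we may take $\Lambda=O(K)$. Since $s^{2^t}=m_t\le(s\log K)^2$, we have $2^t=O(\log\log K)$, and so $6^t\le\log K$ for large $K$. The final number of literals is therefore $2^{O(\log^2K)}$.

Every slot has price at least $K/(s\log^2K)$, so it satisfies $|\Sigma_a|\le2^{p_a}$ for large $K$. The original Boolean variables satisfy this inequality as well. $\square$

### B.2 Proof of Lemma 3

We use the following inequality of Talagrand [15, Theorem 3.1.1 with $q=2$].

**Fact 3.** *Let $\Omega$ be a finite set, and let $A\subseteq\Omega^r$ have density $\mu>0$. Define*
$$\delta(x)=\min_{y,y'\in A}\big|\{i:x_i\notin\{y_i,y'_i\}\}\big| .$$
*Then $\mathbb E\,[2^{\delta(x)}]\le\mu^{-2}$ for a uniformly random $x\in\Omega^r$.*

*Proof of Lemma 3.* We first find maps $\varphi_1,\dots,\varphi_{16}:[P]\to[r]\times\mathbb Z_s$ with the following property.

$(\ast)$ For all $U_1,\dots,U_{16}\subseteq[r]\times\mathbb Z_s$, each of size at most $2s$, fewer than $4s$ indices $j$ satisfy $\varphi_b(j)\in U_b$ for every $b$.

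Choose all values of the maps independently and uniformly. It suffices to consider sets $U_b$ of size exactly $2s$. By a union bound and the inequality $\binom nh\le(3n/h)^h$, the probability that $(\ast)$ fails is at most
$$\binom{rs}{2s}^{16}\binom{12s^2}{4s}\Big(\frac2r\Big)^{64s}\le\left[\Big(\frac{3r}2\Big)^8\cdot9r^4\cdot\Big(\frac2r\Big)^{16}\right]^{4s}=\Big(\frac{9\cdot6^8}{r^4}\Big)^{4s}.$$
This is less than 1 for $r\ge64$. Fix maps satisfying $(\ast)$, and define
$$Z=[16]\times\mathbb Z_s^r,\qquad Z_j=\{(b,x): x_i=v,\text{ where }(i,v)=\varphi_b(j)\}.$$
These sets have the stated sizes.

Let $S\subseteq Z$ have size at most $s^r/2$, and fix $b$. The set $A=\{x:(b,x)\notin S\}$ has density at least $1/2$. Fact 3 and Jensen's inequality give $\mathbb E\,\delta(x)\le2$. Hence some $x$ satisfies
$$\sum_{v\in\mathbb Z_s}\delta\big(x+(v,\dots,v)\big)\le2s .$$

Together, these $s$ shifts of $x$ take every value in every coordinate. For each shift, choose two points of $A$ attaining the minimum in the definition of $\delta$. Let $V_b$ be the set of chosen points, so that $|V_b|\le2s$. Let $U_b$ consist of the pairs $(i,v)$ such that no $y\in V_b$ has $y_i=v$. The last inequality gives $|U_b|\le2s$.

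Take $V=\bigcup_b\{b\}\times V_b$. It avoids $S$ and has size at most $32s$. If $V$ misses $Z_j$, then $\varphi_b(j)\in U_b$ for every $b$. By $(\ast)$, this happens for fewer than $4s$ indices. $\square$

### B.3 Proof of Lemma 4

A *grid* of side $n$ with label set $\Lambda$ is an $n\times n$ array of attributes, called cells, each with domain $\Lambda\cup\{+,-\}$. A *badge with label $\lambda\in\Lambda$* is a term obtained as follows. Choose a column, give the value $\lambda$ to one of its cells and $+$ to its other cells. Then give the value $-$ to one cell in each remaining column.

A badge has $2n-1$ literals. Grids have two further properties.

**(a)** *Badges in the same grid with different labels conflict.* If they choose different columns, one puts a $-$ in the column chosen by the other. If they choose the same column, they differ at the labelled cell of either badge.

**(b)** *Until the whole grid has been queried, an adversary can keep its answers in agreement with some badge of every label.* It answers $+$, except on the last unqueried cell of a column, where it answers $-$. Any unfinished column can serve as the chosen column, and every other column contains a $-$ or an unqueried cell.

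*Proof of Lemma 4.* We use grids arranged in stages $0,1,\dots,4r$. Stage 0 has one grid of side $s$. For $i\ge1$, stage $i$ has $Q_i=sr^{i-1}$ grids of side $r^3$.

Within each stage the cells have equal prices, and these prices sum to $B$. A cell thus costs $K/s$ in stage 0, and $B/(Q_ir^6)\le K/s$ in stage $i\ge1$. These prices are integers for large $K$.

The labels in stage 0 are the colours, and a *level-0 ticket* is a badge in that grid. For $i\ge1$, the labels in stage $i$ are the level-$(i-1)$ tickets. A *level-$i$ ticket* consists of a badge in any grid of stage $i$, together with all the literals of its label. It inherits the colour of its label.

The tickets of the lemma are those of level $4r$. Each has at most $2s+4r\cdot2r^3=10s$ literals. The cells, their domains and the ratios $p_a/K$ depend only on $r$.

Item 1 follows from (a) applied to stage 0.

For Item 3, use the adversary of (b) in every grid. A set of price less than $B$ leaves an unfinished grid in every stage. By induction on $i$, every colour then has a level-$i$ ticket agreeing with the answers.

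For Item 2, process the stages in decreasing order. At stage $i\ge1$ we have a list of at most $rQ_i$ level-$i$ tickets. This holds initially because $s^r=r^{4r}\le rQ_{4r}$. Apply Fact 1 to their stage-$i$ badges, at price at most
$$rQ_i\cdot\frac{B}{Q_ir^6}=\frac Kr .$$
By (a), the surviving badges in any one grid have the same label. Replace the list by the set of surviving labels. Its size is at most $Q_i$, which equals $rQ_{i-1}$ when $i\ge2$. If the input satisfies a ticket in the old list, then the label of that ticket is a satisfied ticket of the same colour in the new list.

After stage 1, at most $Q_1=s$ level-0 tickets remain. One more application of Fact 1, at price at most $s\cdot K/s=K$, leaves at most one colour. Output that colour, or any colour if none remains. The total price is at most $4r\cdot K/r+K=5K$. $\square$
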